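\documentclass[aps,prb,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bs}{\mathbf s}
\newcommand{\bn}{\mathbf n}
\newcommand{\by}{\mathbf y}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Ergodicity breaking in isolated frustrated systems: Hamiltonian dynamics of mean-field rotor glasses with multi-spin interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove the ergodic hypothesis, in the thermodynamic limit and up to an exact threshold, for a class of smooth interacting Hamiltonian systems with no noise and no external bath. They consist of planar rotors with a Gaussian mixture of mean-field $p$-spin interactions, started from Gibbs equilibrium. The mixture must contain an even order and an order $p\ge3$, so the purely pairwise model is not covered. At every temperature and every interaction strength, each limit of the dynamics splits into mixing components in which the rotors are in equilibrium in static local fields. With spin-reflection symmetry, time averages of all local observables equal Gibbs averages if and only if one static equation has no positive solution. Without an on-site potential we compare this threshold with replica-symmetry breaking. The two coincide for a pair interaction with a weak four-spin term. For every pure $p$-spin interaction with even $p\ge4$, ergodicity is lost strictly inside the replica-symmetric phase.
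\end{abstract}
\maketitle

\section{Introduction}

Equilibrium statistical mechanics replaces the time average along one trajectory by an average over phase space. Birkhoff's theorem permits this if the flow has no nontrivial invariant sets.\cite{Birkhoff} For smooth Hamiltonians with finitely many degrees of freedom the premise often fails, since invariant tori survive weak interactions. Khinchin observed that less is needed: the two averages should agree for the relevant observables when the number of particles is large.\cite{Khinchin} For macroscopic sums this is a law of large numbers. For observables of a single particle it is a statement about the dynamics. The classical cases in which it has been proved are special, such as hard balls,\cite{Simanyi} hard rods,\cite{AGL} harmonic crystals\cite{LL} and a small system attached to a harmonic reservoir.\cite{JP}

Spin glasses are the standard setting in which the hypothesis is expected to fail. Jani\v s, Kauch and Kl\'\i\v c argued that this failure is equivalent to replica-symmetry breaking.\cite{JKK} The equations of motion being out of reach, they tested ergodicity statically, with real replicas in the role of a thermal bath. This leaves the question whether a static test really decides the fate of a trajectory. Dynamical mean-field theory predicts that the two transitions coincide for pair interactions\cite{SZ} and differ for $p$-spin interactions.\cite{KT} The latter prediction has been studied for Newtonian dynamics of the spherical model\cite{CLN} and recently for Monte Carlo dynamics of a related model.\cite{Kabashima} The rigorous results known to us concern dynamics driven by an external noise. They include the derivation of the mean-field equations\cite{BG,BDG} and a spectral gap in the high-temperature phase of the Sherrington-Kirkpatrick model.\cite{Gap} An isolated system has to produce its own noise, and one must exclude that each particle keeps a hidden constant of motion.

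In this paper we do so for mean-field glasses of planar rotors obeying Newton's equations. We assume that the interaction contains a term of even order and a term of order at least three. We first prove that one rotor in a Gaussian bath is mixing if the bath has a spectral density that decays more slowly than any Gaussian. We then show that every rotor of the large system is coupled to a bath formed by the others, and that self-consistency forces this bath to have the required density. This gives the ergodic components at all temperatures. For reflection-symmetric models we obtain an exact static criterion of ergodicity, and we compare it with replica symmetry in two families of models.

\section{Frustrated Hamiltonian systems - mean-field rotor glasses}

\subsection{Hamiltonian}

Rotor $i$ has an angle $\theta_i$, a momentum $v_i$ and a spin $\bs_i=(\cos\theta_i,\sin\theta_i)$. We write $\bn_i=(-\sin\theta_i,\cos\theta_i)$ and collect the spins into $s\in\R^{2N}$. The Hamiltonian is
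\begin{equation}\label{eq:H}
H_N=\sum_{i=1}^N\Big[\frac{v_i^2}2+V(\theta_i)\Big]-U_N(s),\qquad
U_N(s)=\sum_{p=2}^P\frac{\sqrt{c_p}}{N^{(p-1)/2}}\sum_{a_1,\dots,a_p=1}^{2N}g_{a_1\dots a_p}s_{a_1}\cdots s_{a_p}.
\end{equation}
Here $V$ is any smooth function on the circle, $c_p\ge0$, and the couplings $g$ are independent standard Gaussians. Thus $\E\,U_N(s)U_N(s')=N\xi(s\cdot s'/N)$ with $\xi(q)=\sum_pc_pq^p$. Our theorems assume
\begin{equation}\label{eq:A}
P\ge3,\qquad c_P>0,\qquad c_p>0\ \text{for at least one even }p .
\end{equation}
The coefficients may be arbitrarily small.

The initial state is drawn from the Gibbs measure $\langle\cdot\rangle\propto e^{-\beta H_N}$, $0<\beta<\infty$, and evolves by Hamilton's equations. The disorder is quenched, and $\PP$ denotes the joint law $\E\langle\cdot\rangle$. The equilibrium law of one rotor in a static field $\by\in\R^2$ is
\[
\lambda_\by(d\theta\,dv)\propto\exp\{-\beta[v^2/2+V(\theta)-\by\cdot\bs]\}\,d\theta\,dv .
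\]

\subsection{Ergodic components}

A local observable $A$ is a bounded continuous function of a fixed finite number of rotors. Let $\bar A_T=T^{-1}\int_0^TA(t)\,dt$. We call the model \emph{ergodic} if for all local observables
\begin{equation}\label{eq:erg}
\lim_{N,T\to\infty}\E\big\langle(\bar A_T-\langle A\rangle)^2\big\rangle=0 .
\end{equation}
The limit is joint, so it includes the infinite-time Birkhoff averages of the finite systems.

\begin{theorem}\label{th:1}
Assume \eqref{eq:A} and let $\beta>0$. Every sequence of sizes $N\to\infty$ has a subsequence along which the trajectories $(\theta_i(\cdot),v_i(\cdot))_{i\ge1}$ converge in law under $\PP$. The limit can be realized together with a random covariance function $K$ and random fields $\by_i\in\R^2$ with the following property. Conditionally on $K$ and $(\by_i)$, the rotors are independent, and rotor $i$ is a stationary mixing process with one-time law $\lambda_{\by_i}$.

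Moreover, Eq.~\eqref{eq:erg} holds along the full sequence for every local observable that depends only on the momenta.
\end{theorem}

Hence the time statistics of the momentum of a single rotor is Maxwellian at every temperature, also deep in the glass.

\subsection{Threshold of ergodicity}

We call the model \emph{reflection symmetric} if $\xi$ is even and $V(\theta+\pi)=V(\theta)$. The overlap $R_{12}=s^1\cdot s^2/N$ of two independent replicas with the same couplings then has mean zero. We say that \emph{replica symmetry} holds if $\E\langle R_{12}^2\rangle\to0$.

Let $\bs$ have law $\lambda_0$ and let $\mathbf g$ be an independent standard Gaussian vector in $\R^2$. Set
\begin{equation}\label{eq:Gamma}
\psi(r)=\E\,\big|\E[\bs\mid r\bs+\sqrt r\,\mathbf g]\big|^2,\qquad
\Gamma(q)=\psi\big(\beta^2\xi'(q)\big),\qquad
q_d=\max\{q\in[0,1]:\Gamma(q)=q\}.
\end{equation}
The function $\psi$ is continuous, nondecreasing and smaller than one, and $\psi(0)=0$ by reflection symmetry.

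\begin{theorem}\label{th:2}
Assume \eqref{eq:A} and reflection symmetry, and let $\beta>0$.

(i) The model is ergodic if and only if $q_d=0$. In that case replica symmetry holds, and the trajectories converge in law to independent copies of one mixing process.

(ii) Whenever replica symmetry holds, $\lim_{t\to\infty}\lim_{N\to\infty}\E\langle\bs_1(0)\cdot\bs_1(t)\rangle=q_d$.
\end{theorem}

\begin{theorem}\label{th:3}
Let $V=0$.

(i) For $\xi(q)=q^2+\epsilon q^4$ with $0<\epsilon\le2/5$, ergodicity and replica symmetry are equivalent. Both hold exactly for $\beta\le1$.

(ii) For $\xi(q)=q^p$ with even $p\ge4$, the model is ergodic exactly for $\beta<\beta_d$, where $\beta_d^2=\min_{r>0}r/\xi'(\psi(r))$. There is $\beta'>\beta_d$ such that replica symmetry holds for all $\beta<\beta'$.
\end{theorem}

\section{Ergodicity of one rotor in a thermal bath}\label{sec:bath}

\subsection{Equilibrium state and equations of motion}\label{sec:eq}

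We use the standard Hamiltonian model of a harmonic bath.\cite{FKM,JP} Let $\kappa$ be a finite symmetric measure on $\R$ with a finite second moment, and let $K(t)=\int e^{i\omega t}\kappa(d\omega)$. Let $\gamma$ be the law of the centered Gaussian process in $\R^2$ with independent components of covariance $K(t-u)$. Its paths are continuous and $o(|t|)$. We give the space of such paths the topology of locally uniform convergence.

A state is a triple $x=(\theta,v,\eta)$, where $\eta$ is a path. The equilibrium state is
\begin{equation}\label{eq:mu}
\mu_{K,\by}(dx)\propto e^{\beta\bs\cdot\eta(0)}\lambda_\by(d\theta\,dv)\,\gamma(d\eta).
\end{equation}
Since $|\bs|=1$, this means that $(\theta,v)$ has law $\lambda_\by$ and that $\zeta=\eta-\beta K(\cdot)\bs$ is independent of it with law $\gamma$. In the presence of an external pulse $f\in L^1(\R;\R^2)$ the motion is
\begin{equation}\label{eq:motion}
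\dot\theta=v,\qquad \dot v=-V'(\theta)+\bn\cdot[\by+f(t)+b_t(t)],\qquad
\partial_tb_t(r)=-\beta\dot K(r-t)\,\bs(t),\qquad b_0=\eta .
\end{equation}
As $\dot K$ is bounded, solutions are unique and global. We put $\varphi^f_tx=(\theta(t),v(t),b_t(t+\cdot))$. For $f=0$ this is a flow $\varphi_t$.

An atom $k_0=\kappa(\{0\})$ adds a constant vector to $\eta$ and does not change $\dot K$. The process for $(K,\by)$ is therefore a mixture of the processes for $(K-k_0,\by+\by')$, where
\begin{equation}\label{eq:atom}
\by'=\beta k_0\bs+\sqrt{k_0}\,\mathbf g,\qquad \bs\sim\lambda_\by .
\end{equation}
For $\by=0$ the mean spin in the component $\by'$ is $\E[\bs\mid\by']$, and its mean square is $\psi(\beta^2k_0)$.

Let $W^f_t=\int_0^tf\cdot\dot\bs\,du$ be the work done by the pulse. We need one half of the Bochkov-Kuzovlev identity.\cite{BK}

\begin{lemma}\label{lem:work}
For $\mu=\mu_{K,\by}$ and Borel $F\ge0$ we have $\mu[e^{-\beta W^f_t}F\circ\varphi^f_t]\le\mu[F]$. In particular, $\varphi_t$ preserves $\mu$.
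\end{lemma}

\begin{proof}
Suppose first that $K(t)=\sum_l\kappa_l\cos\omega_lt$ is a finite sum. Then $\eta(r)=\sum_l(a_l\cos\omega_lr+a_l'\sin\omega_lr)$, and the bath moves by $\dot a_l=\omega_la_l'$, $\dot a_l'=-\omega_la_l+\beta\kappa_l\omega_l\bs$. The motion preserves Lebesgue measure. The density of $\mu$ is proportional to $e^{-\beta E}$ with
\[
E=\frac{v^2}2+V-\bs\cdot\Big(\by+\sum_la_l\Big)+\sum_l\frac{|a_l|^2+|a_l'|^2}{2\beta\kappa_l},\qquad \dot E=f\cdot\dot\bs .
\]
The claim follows, with equality. In general, approximate $\kappa$ weakly by finite sums with bounded second moments. Then $\dot K$ converges locally uniformly and $\mu$ converges weakly. Continuous dependence in Eq.~\eqref{eq:motion} and Fatou's lemma give the inequality for bounded continuous $F\ge0$, hence for Borel $F$. For $f=0$ it compares two probability measures, so it is an equality.
\end{proof}

\subsection{A spectral inequality}

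Let $\by$ be random with law $\nu$. Write $\mu=\int\mu_{K,\by}\,\nu(d\by)$, with $\by$ regarded as a conserved coordinate. Define a symmetric probability measure $\rho$ by
\begin{equation}\label{eq:C}
C(t)=\int\mu_{K,\by}[\bs(0)\cdot\bs(t)]\,\nu(d\by)=\int e^{i\omega t}\rho(d\omega).
\end{equation}
It satisfies $\int\omega^2d\rho=\mu[v^2]=1/\beta$. For $\im z>0$ put
\[
G(z)=\int\frac{\omega^2\rho(d\omega)}{\omega-z},\qquad G_\kappa(z)=\int\frac{\kappa(d\omega)}{\omega-z}.
\]
The next lemma is a projection argument in the spirit of Mori.\cite{Mori} It says that the rotor moves at least as much as its linear response to the noise.

\begin{lemma}\label{lem:spec}
We have $\beta^2|G(z)|^2\,\im G_\kappa(z)\le2\,\im G(z)$.
\end{lemma}

\begin{proof}
An integration by parts in Eq.~\eqref{eq:motion} gives
\begin{equation}\label{eq:zeta}
\zeta(r)\circ\varphi_t=\zeta(t+r)-\beta\int_0^tK(t+r-u)\,\dot\bs(u)\,du .
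\end{equation}
Let $D(t)=\mu[\dot\bs(0)\cdot\dot\bs(t)]=\int e^{i\omega t}\omega^2d\rho$. Since $\dot\bs(0)=v\bn$ is independent of $\zeta$, stationarity yields
\[
\mu[\dot\bs(-t)\cdot\zeta(r)]=-\beta\int_0^tK(t+r-u)D(u)\,du .
\]
For $X=\int_0^\infty e^{izt}\dot\bs(-t)\,dt\in L^2(\mu;\mathbb C^2)$ we obtain
\[
\mu[X\cdot\zeta(r)]=-\beta G(z)\int\frac{e^{i\omega r}}{z+\omega}\,\kappa(d\omega),\qquad \mu[|X|^2]=\frac{\im G(z)}{\im z}.
\]
The vectors $\zeta(r)$ have Gram matrix $2K(r-r')$, and the functions $e^{i\omega r}$ are total in $L^2(\kappa)$. So the projection of $X$ on the closed span of the $\zeta(r)$ has squared norm $\frac12\beta^2|G(z)|^2\im G_\kappa(z)/\im z$. This cannot exceed $\mu[|X|^2]$.
\end{proof}

\subsection{Mixing}

Jak\v si\'c and Pillet proved mixing for a particle in a bath whose spectral density is bounded below by an inverse power of the frequency.\cite{JP} We cannot use this. The bath generated by a smooth Hamiltonian has smooth paths, so it violates their bound, and its future may even be determined by its past. We need a much weaker hypothesis.

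\begin{proposition}\label{prop:mix}
Suppose that $\kappa(d\omega)=\kappa'(\omega)d\omega$ and that $\int e^{-\varepsilon\omega^2}\kappa'(\omega)^{-1}d\omega<\infty$ for all $\varepsilon>0$. Then $\varphi_t$ is mixing for $\mu=\mu_{K,\by}$, for every $\by$.
\end{proposition}

The proof is a Hopf argument, in the form for weak limits due to Coud\`ene.\cite{Coudene} The stable and unstable partners of a state are produced by scattering a pulse.

\begin{proof}
\emph{Step 1: wave maps.} Let $X^f(t)=(\theta,v,b_t)$ solve Eq.~\eqref{eq:motion} with initial state $x$. We measure distances by $|\theta-\theta'|+|v-v'|+\|b-b'\|_\infty$. Let $X^{(t)}$ be the solution without the pulse that agrees with $X^f$ at time $t$. Its value at time zero is $\Omega^f_tx=\varphi_{-t}\varphi^f_tx$.

Let $0\le t\le t'\le t+1$. On $[0,t']$ the solutions $X^f$, $X^{(t)}$ and $X^{(t')}$ satisfy $\|b-\eta\|_\infty\le \mathrm{const}\,(1+t)$. There the equations have Lipschitz constant at most $\mathrm{const}\,(1+t)+\sup_{[0,t+1]}|\eta|$. Since $\eta=o(|t|)$, Gronwall's inequality gives
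\begin{equation}\label{eq:cook}
\sup_{0\le u\le t}|X^{(t')}(u)-X^{(t)}(u)|\le L_x\int_t^{t'}|f(r)|\,e^{a_0r^2}dr ,
\end{equation}
where $L_x$ does not depend on $f$, and $a_0\ge1$ depends on neither $x$ nor $f$. By summation this holds for all $t'\ge t$. Negative times are analogous.

Let $\mathcal L=L^1(e^{a_0t^2}dt;\R^2)$. For $f\in\mathcal L$ the limits $\Omega^f_\pm x=\lim_{t\to\pm\infty}\Omega^f_tx$ exist. They are continuous in $f$, because each $\Omega^f_tx$ is and Eq.~\eqref{eq:cook} controls the tails. Taking $u=t$ and $t'\to\infty$ shows that the distance between $\varphi_t\Omega^f_\pm x$ and $\varphi^f_tx$ tends to zero as $t\to\pm\infty$.

\emph{Step 2: action on measurable functions.} Let $f$ range over a bounded subset of $\mathcal L$. Then $|v(t)|\le L'_x(1+t^2)$, so $|W^f_t|\le w(x)<\infty$ uniformly in $t$ and $f$. By Lemma~\ref{lem:work} the maps $\Psi=\Omega^f_t$ satisfy
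\begin{equation}\label{eq:ac}
\mu[e^{-\beta w}F\circ\Psi]\le\mu[F]\qquad(F\ge0).
\end{equation}
This passes to pointwise limits of maps, first for continuous $F$ and then for all $F$. In particular, preimages of null sets under $\Omega^f_\pm$ are null. If maps $\Psi_n$ obey Eq.~\eqref{eq:ac} and converge pointwise to $\Psi$, then $F\circ\Psi_n\to F\circ\Psi$ in measure for every $F\in L^2(\mu)$. To see this, approximate $F$ in $L^2(\mu)$ by bounded continuous functions.

\emph{Step 3: the bath can imitate a pulse.} Let $\mathcal G$ be the span of the functions $\mathbf e\,e^{-a(t-u)^2}$ with $\mathbf e\in\R^2$, $u\in\R$ and $a>a_0$. It is dense in $\mathcal L$, by convolution with narrow Gaussians. The Cameron-Martin space of $\gamma$ consists of the $f$ with $\int|\hat f|^2/\kappa'<\infty$, so it contains $\mathcal G$ by hypothesis. It contains $\mathcal G$ densely, because the Fourier transform of a Gaussian has no zeros.

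For $f\in\mathcal G$ the shift $S_f:\eta\mapsto\eta+f$ therefore preserves $\mu$-null sets. Equation~\eqref{eq:motion} gives $\varphi_tS_f=S_{f(t+\cdot)}\varphi^f_t$, and $f(t+\cdot)\to0$ locally uniformly. Let $A$ be a bounded Lipschitz function of $\theta$, $v$ and the restriction of $\eta$ to a compact interval. By Step 1,
\begin{equation}\label{eq:asym}
A\circ\varphi_t\circ S_f-A\circ\varphi_t\circ\Omega^f_\pm\to0\qquad(t\to\pm\infty).
\end{equation}

\emph{Step 4: weak limits.} Let $t_n\to\infty$ be a sequence along which the operators $A\mapsto A\circ\varphi_{t_n}$ converge weakly on $L^2(\mu)$ to an operator $Q$. The limit along $-t_n$ is $Q^*$. The operators $Q$ and $Q^*$ commute with each other and with the flow.

Composition with $S_f$ or $\Omega_\pm^f$ is weak-$*$ continuous on $L^\infty(\mu)$. Hence Eq.~\eqref{eq:asym} gives
\[
(QA)\circ S_f=(QA)\circ\Omega^f_+,\qquad (Q^*A)\circ S_f=(Q^*A)\circ\Omega^f_- .
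\]
By density these hold for all $A\in L^2(\mu)$. Every function $F=QQ^*A=Q^*QA$ thus satisfies
\begin{equation}\label{eq:three}
F\circ\Omega^f_+=F\circ S_f=F\circ\Omega^f_-\qquad(f\in\mathcal G).
\end{equation}
By Step 2 the equality of the outer terms extends to all $f\in\mathcal L$. Replacing $f$ by $f\mathbf 1_{t>0}$ leaves $\Omega_+^f$ unchanged and turns $\Omega^f_-$ into the identity. So $F\circ\Omega^f_+=F$ for all $f\in\mathcal L$.

Now Eq.~\eqref{eq:three} says that $F$ is invariant under a dense subspace of Cameron-Martin shifts. By the Gaussian zero-one law,\cite{Bogachev} $F$ does not depend on $\eta$. Next, the pulses $f_n=n\mathbf e\mathbf 1_{[0,1/n]}$ are bounded in $\mathcal L$, and $\Omega_+^{f_n}$ converges to the kick $v\mapsto v+\mathbf e\cdot\bn$. So $F$ does not depend on $v$ either.

The same conclusions apply to $F\circ\varphi_1$. Thus $F(\theta(1))=F_1(\theta(0))$ almost surely, for some function $F_1$. Fix a typical pair $(\theta(0),\eta)$. The map $v\mapsto\theta(1)$ is locally Lipschitz. It is onto the circle, since $\theta(1)=\theta(0)+v+O(1)$. It therefore maps sets of full Lebesgue measure to sets of full measure, and $F$ is constant.

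For $\mu[A]=0$ we conclude that $\|Q^*A\|^2=\mu[A\,QQ^*A]=0$. So every weak limit point $Q$ is the projection on the constants, which is mixing.
\end{proof}

\section{Thermodynamic limit and the self-generated bath}

\subsection{Reduction to one rotor}

We now make the dynamical cavity method\cite{MPV} rigorous for the Hamiltonian~\eqref{eq:H}. No information on the structure of the Gibbs measure is needed.

\begin{proposition}\label{prop:cav}
Every sequence of sizes has a subsequence along which the trajectories converge in law to a process of the following form. There are random $K$ and $\nu$, given which the fields $\by_i$ are independent with law $\nu$. Given also the fields, the rotors are independent and move as in Sec.~\ref{sec:eq}, with $f=0$ and initial laws $\mu_{K,\by_i}$. With $C$ defined by Eq.~\eqref{eq:C}, the function $\xi'(C)-K$ is a nonnegative constant. If $\E\langle R_{12}^2\rangle\to0$, one can take $K=\xi'(C)$ and $\nu=\delta_0$.
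\end{proposition}

\begin{proof}
Fix $k$ and a time interval $[-T,T]$. Constants $L$ may depend on both. We write $X\prec N^a$ if, for every $\varepsilon>0$, $X\le N^{a+\varepsilon}$ with probability tending to one.

\emph{Step 1: removal of $k$ rotors.} Let $\hat\theta$ and $\hat s$ be the angles and spins of the other $N-k$ rotors. We sort the monomials of $U_N$ according to whether they contain no, one, or several factors $s_a$ with $a\le2k$:
\[
U_N=U^c(\hat s)+\sum_{a\le2k}s_aY_a(\hat s)+U^r(s).
\]
The three parts are independent. We can write $Y_a=g_a\cdot\Phi(\hat s)$, with independent standard Gaussian vectors $g_a$ and $\Phi(\hat s)\cdot\Phi(\hat s')=\xi'(\hat s\cdot\hat s'/N)$. The rest $U^r$ is a polynomial in $s_1,\dots,s_{2k}$ whose coefficients are Gaussian fields in $\hat s$ of variance $O(1/N)$.

A Gaussian tensor of fixed order has injective norm $O(\sqrt N)$ with probability tending to one. We may thus assume that on $|\hat s|\le\sqrt N$
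\begin{equation}\label{eq:tensor}
\|\nabla^jU^c\|\le LN^{1-j/2},\qquad\|\nabla^jY_a\|\le LN^{(1-j)/2}\qquad(j=1,2,3),
\end{equation}
and that the coefficients of $U^r$ have gradients $O(N^{-1/2})$.

Let $\langle\cdot\rangle_0$ be the Gibbs measure with $U_N$ replaced by $U^c$, and let $\PP_0=\E\langle\cdot\rangle_0$. Then $d\PP/d\PP_0=Z/\langle Z\rangle_0$ with $Z=e^{\beta(U_N-U^c)}$. Under $\PP_0$ the exponent is Gaussian with bounded variance. By Jensen's inequality the density and its inverse have bounded moments. It suffices to estimate errors under $\PP_0$.

The same comparison with a single rotor removed shows that the local fields $\nabla_{\bs_j}U_N$ under $\PP$, and $\nabla_{\bs_j}U^c$ under $\PP_0$, have uniformly sub-Gaussian tails. With stationarity this makes the trajectories tight.

Let $\hat\theta^0(t)$ and $\hat s^0(t)$ be the motion of the $N-k$ rotors with interaction $U^c$, from the same initial data. Under $\PP_0$ it is stationary and independent of the $Y_a$ and $U^r$. Put
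\[
\ell(t)=1+\max_j|\nabla_{\bs_j}U^c(\hat s^0(t))|,\qquad\Lambda=\int_{-T}^T\ell\,dt .
\]
The tail bound, stationarity and Jensen's inequality give $\E_0e^{a\Lambda}=N^{o(1)}$ for every $a>0$. By Gronwall's inequality, the response matrix $M(t,u)=\partial\hat\theta^0(t)/\partial\hat v^0(u)$ satisfies $\|M\|\le e^{L\Lambda}$.

\emph{Step 2: reaction of the other rotors.} Let $w_a(t)=\partial Y_a/\partial\hat\theta$ and $B(t)=\partial(\nabla U^c)/\partial\hat\theta$, both evaluated at $\hat\theta^0(t)$. Given $U^c$ and $\hat\theta^0(\cdot)$, the vectors $w_a(t)$ and $\nabla Y_a(\hat s^0(t))$ are Gaussian, with covariance matrices of norm $O(1/N)$. We compare $\Delta=\hat\theta-\hat\theta^0$ with
\[
\delta(t)=\sum_a\int_0^tM(t,u)\,w_a(u)\,s_a(u)\,du .
\]
The torque on rotor $j$ is $-V'(\theta_j)+\bn_j\cdot\nabla_{\bs_j}U_N$. Expand each factor around $\hat\theta^0$ and use Eq.~\eqref{eq:tensor}. This shows that $\Delta$ solves the linearized equation with the source $\sum_as_aw_a$ plus a remainder of Euclidean norm at most $L\ell(t)r_t(\Delta(t))$, where
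\[
r_t(x)=\|x\|_4^2+\|B(t)x\|_4^2+N^{-1/2}(1+|x|^2)+\sum_a\|\nabla Y_a(\hat s^0(t))\|_4^2 .
\]
A centered Gaussian vector of dimension at most $2N$ with covariance at most $b/N$ has $\E\|\cdot\|_4^2\le LbN^{-1/2}$. Applying this to $Mw_a$, $BMw_a$ and $\nabla Y_a$, and using $|s_a|\le1$, we get $\int\ell\,r_t(\delta)\,dt\prec N^{-1/2}$. Also $r_t(\Delta)\le2r_t(\delta)+L|\Delta-\delta|^2$.

By Duhamel's formula, $e(t)=\sup_{|u|\le t}|\Delta(u)-\delta(u)|$ obeys $e\le N^\varepsilon(N^{-1/2}+e^2)$ on $[0,T]$, with probability tending to one. As $e$ is continuous and $e(0)=0$, it follows that $e(T)\prec N^{-1/2}$. In particular $|\Delta|\prec1$. The torque exerted by $U^r$ on the first $k$ rotors is then $o(1)$, and
\begin{equation}\label{eq:field}
Y_a(\hat s(t))=Y_a(\hat s^0(t))+\sum_{a'}\int_0^tw_a(t)\cdot M(t,u)w_{a'}(u)\;s_{a'}(u)\,du+o(1).
\end{equation}
Both errors tend to zero in $L^1(dt)$, in probability.

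\emph{Step 3: the reaction kernel.} Let $C_N(t,u)=\hat s^0(t)\cdot\hat s^0(u)/N$, which equals $s(t)\cdot s(u)/N+o(1)$. The Gaussian quadratic form in Eq.~\eqref{eq:field} has conditional variance $O(\|M\|^2/N)$. Its conditional mean is
\[
\delta_{aa'}\,\xi''(C_N(t,u))\,d(t,u)+O(\|M\|/N),\qquad d(t,u)=\frac1N\sum_j\bn^0_j(t)\cdot\bn^0_j(u)\,M_{jj}(t,u).
\]
Regard $\alpha_j=\bs_j^0(t)\cdot\bn^0_j(u)$ as a function of the momenta $v_j$ at time $u$. These are independent Gaussians of variance $1/\beta$, independent of the angles at that time. We have $N(d-\beta\partial_uC_N)=\sum_j(\partial_{v_j}\alpha_j-\beta v_j\alpha_j)$. By Gaussian integration by parts, the mean square of this sum is at most
\[
\big\langle\beta|\alpha|^2+\|\partial_v\alpha\|^2_{HS}\big\rangle_0\le N\big(\beta+\langle\|M\|^2\rangle_0\big).
\]
Hence $d=\beta\partial_uC_N+o(1)$. The estimates are uniform in $t$ and $u$, so the kernel in Eq.~\eqref{eq:field} can be replaced by $\delta_{aa'}\beta\,\partial_u\xi'(C_N(t,u))$.

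The flow is symplectic, so $M(t,u)=-M(u,t)^{\mathsf T}$ and $d$ is antisymmetric. Therefore $\partial_tC_N+\partial_uC_N\to0$. The vectors of momenta and torques have norms $O(\sqrt N)$ on $[-T,T]$, so the second derivatives of $C_N$ are bounded in probability. Thus $C_N$ is tight in the $C^1$ topology. Its limits have the form $C(t-u)$, with $C$ positive definite and $2(1-C(t))\le t^2/\beta$.

\emph{Step 4: static field and noise.} Let $\Pi$ be the spectral projection of $\Sigma=\langle\Phi\Phi^{\mathsf T}\rangle_0$ on the eigenvalues above $N^{-1/2}$. Since $\operatorname{tr}\Sigma\le\xi'(1)$, its rank is $O(\sqrt N)$. Using $\|\partial\Phi/\partial\hat\theta\|\le LN^{-1/2}$ and the Gaussian law of the momenta, we find
\begin{equation}\label{eq:Pi}
\Big\langle\Big|\frac d{dt}\Pi\Phi(\hat s^0(t))\Big|^2\Big\rangle_0\le LN^{-1/2},\qquad
\big\langle[\Phi(\hat s^1)\cdot(1-\Pi)\Phi(\hat s^2)]^2\big\rangle_0=\operatorname{tr}[(1-\Pi)\Sigma^2]\le LN^{-1/2}.
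\end{equation}
Define $y_a=g_a\cdot\Pi\Phi(\hat s(0))$ and $\eta_a(t)=g_a\cdot(1-\Pi)\Phi(\hat s^0(t))$, and group them in pairs into $\by_i$ and $\eta_i$. By the first bound, $Y_a(\hat s^0(t))=y_a+\eta_a(t)+o(1)$.

Condition on $U^c$, the $\Pi g_a$ and $\hat\theta^0(\cdot)$. Under $\PP_0$ the $\eta_a$ are then independent centered Gaussian processes with covariance $\xi'(C_N(t,u))-|\Pi\Phi(\hat s(0))|^2+o(1)$. They are tight, since their increments have smaller variance than those of $Y_a(\hat s^0(t))$.

In the density $Z/\langle Z\rangle_0$ we may drop $U^r$, which leaves $Z=\exp\{\beta\sum_{i\le k}\bs_i\cdot(\by_i+\eta_i(0))\}$. By the second bound in Eq.~\eqref{eq:Pi}, the variance of $\langle Z\rangle_0$ given $U^c$ and the $\Pi g_a$ tends to zero in mean. So we may replace $\langle Z\rangle_0$ by its conditional expectation. Both changes cost $o(1)$ in total variation. After them, the triples $(\theta_i,v_i,\eta_i)$ are conditionally independent with laws of the form~\eqref{eq:mu}.

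If $\E\langle R_{12}^2\rangle\to0$, the same is true for $\langle\cdot\rangle_0$, by the moment bounds of Step 1. Then $\Pi=0$ already makes both left sides in Eq.~\eqref{eq:Pi} tend to zero in mean, and we use this choice.

\emph{Step 5: the limit.} The equations of the first $k$ rotors depend continuously on the initial data, the forcing and the kernel. Along a subsequence their trajectories therefore converge to conditionally independent solutions of Eq.~\eqref{eq:motion}, with $K=\xi'(C)-\mathrm{const}$ and exchangeable fields $\by_1,\dots,\by_k$. A diagonal subsequence serves all $k$ and $T$.

The comparison with one rotor removed shows that the $\by_i$ are tight uniformly in $k$. Letting $k\to\infty$ along a subsequence, we get one representation with an infinite sequence $(\by_i)$ that is exchangeable given $(C,K)$. Let $\nu$ be its de Finetti measure. At finite $N$, exchangeability gives
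\[
\E\Big\langle\Big(\frac1Ns(0)\cdot s(t)-\frac1n\sum_{i\le n}\bs_i(0)\cdot\bs_i(t)\Big)^2\Big\rangle\le\frac1n .
\]
Letting $N\to\infty$ and then $n\to\infty$ identifies $C$ with the function in Eq.~\eqref{eq:C}.
\end{proof}

\subsection{Spectrum of the bath}

By Eq.~\eqref{eq:atom} we can move the atom of $\kappa$ at zero into the static fields. Proposition~\ref{prop:cav} then gives
\begin{equation}\label{eq:self}
\kappa=\Big(\sum_pp\,c_p\,\rho^{*(p-1)}\Big)\Big|_{\R\setminus\{0\}} .
\end{equation}
Together with Lemma~\ref{lem:spec}, this excludes singular spectrum and spectral gaps. It is the only place where Assumption~\eqref{eq:A} is used.

\begin{lemma}\label{lem:density}
Assume \eqref{eq:A}, and let $\rho$ and $\kappa$ satisfy Eqs.~\eqref{eq:C} and \eqref{eq:self}. Then $\kappa$ is absolutely continuous. For some $L$ its density is at least $\exp\{-L(1+|\omega|)\ln(2+|\omega|)\}$ almost everywhere.
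\end{lemma}

\begin{proof}
Let $\rho'$ and $\kappa'$ be the densities of the absolutely continuous parts. Lemma~\ref{lem:spec} has two consequences. First, $|G|\ge\im G$ gives $\beta^2\im G\,\im G_\kappa\le2$. At $z=x+i\delta$ this implies
\begin{equation}\label{eq:two}
\rho(I)\,\kappa(I)\le L\delta^2/x^2,\qquad I=[x-\delta,x+\delta],\quad\delta\le|x|/2 .
\end{equation}
Second, the boundary values satisfy
\begin{equation}\label{eq:low}
2\omega^2\rho'(\omega)\ge\beta^2|G(\omega+i0)|^2\kappa'(\omega)\qquad\text{a.e.}
\end{equation}
The function $-1/G$ maps the upper half-plane into itself, so $G(\omega+i0)\ne0$ almost everywhere. Moreover $|1/G(n+i)|\le1/\im G(n+i)\le L(1+n)^2$ for $n\ge0$. By Kolmogorov's weak-type inequality, the harmonic measure of $\{|1/G|>m\}$ seen from $n+i$ is at most $L|1/G(n+i)|/m$. Hence there is $c>0$ such that
\begin{equation}\label{eq:kol}
|G(\omega+i0)|\ge c(1+n)^{-2}\quad\text{on a subset of $[n,n+1]$ of measure at least }3/4 .
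\end{equation}

\emph{The density $\kappa'$ is not zero.} Take an even $p$ with $c_p>0$. Since $\rho\ne\delta_0$, it has a nonzero restriction $\rho_1$ to a compact symmetric set avoiding zero. Cover this set by $O(1/\delta)$ intervals of length $\delta$. Equations~\eqref{eq:self} and~\eqref{eq:two} give, for small $\delta$,
\[
\rho_1^{*p}([-\delta,\delta])\le L\int\kappa([x-\delta,x+\delta])\,\rho_1(dx)\le L\delta .
\]
For the symmetric measure $\tau=\rho_1^{*p/2}$ this says that $\tau*\delta^{-1}\mathbf 1_{[0,\delta]}$ is bounded in $L^2$. So $\tau$ has a density. As $p-1\ge p/2$, so does $\rho_1^{*(p-1)}$, and $\kappa'\ne0$.

\emph{The density $\rho'$ is positive almost everywhere.} We ignore null sets. By Eq.~\eqref{eq:low}, the symmetric set $E=\{\rho'>0\}$ contains $\{\kappa'>0\}$. By Eq.~\eqref{eq:self}, $\kappa'\ge c\,(\rho')^{*(P-1)}$. A convolution of two or more nonzero nonnegative integrable functions is positive on an interval. So $E$ contains an interval $I$, and with it every sum of $P-1$ terms $\pm I$.

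If $P-1$ is odd, one such sum is concentric with $I$ and $P-1$ times longer. If $P-1$ is even, one such sum is centered at zero and $P-1$ times longer. In both cases iteration gives $E=\R$.

\emph{Lower bound.} Now $\kappa'\ge c\,\rho'*\sigma$, where $\sigma=(\rho')^{*(P-2)}$ is positive almost everywhere. This convolution is positive and lower semicontinuous, so $k_n=\operatorname{ess\,inf}_{[n,n+1]}\kappa'>0$. By Eqs.~\eqref{eq:low} and~\eqref{eq:kol}, $\rho'\ge c(1+n)^{-6}k_n$ on three quarters of $[n,n+1]$. Also $\sigma\ge c$ on $[0,2]$ outside a set of measure $1/4$. Therefore
\[
k_{n+1}\ge c\,(1+n)^{-6}k_n,\qquad\text{so that}\qquad k_n\ge c^n(n!)^{-6}k_0 .
\]
With the symmetry of $\kappa$ this is the stated bound. Inserting it into Eq.~\eqref{eq:two} shows that $\rho$ has a locally bounded density on $\R\setminus\{0\}$. By Eq.~\eqref{eq:self}, $\kappa$ is absolutely continuous.
\end{proof}

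\begin{proof}[Proof of Theorem~\ref{th:1}]
Take the limit of Proposition~\ref{prop:cav}, with the atom of $\kappa$ moved into the fields. By Lemma~\ref{lem:density}, Proposition~\ref{prop:mix} applies almost surely. This proves the first part.

Let $A$ depend only on the momenta, let $a$ be its Maxwell average, and put $e_N(T)=\|\bar A_T-a\|_{L^2(\PP)}$. A finite product of mixing flows is mixing. So along any subsequence as above, $\lim_Ne_N(T)\to0$ as $T\to\infty$. Cutting $[0,T']$ into intervals of length $T$ and using stationarity, we have
\begin{equation}\label{eq:sub}
e_N(T')\le e_N(T)+2\|A\|_\infty T/T' .
\end{equation}
Hence every sequence $(N,T')\to(\infty,\infty)$ has a subsequence on which $e_N(T')\to0$. This is Eq.~\eqref{eq:erg}.
\end{proof}

\section{Ergodicity and replica symmetry}

In this section the model is reflection symmetric.

\subsection{Frozen part of the correlation function}

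Let $\mathcal C$ be the set of real positive definite functions with $C(0)=1$ and $\int\omega^2d\rho\le1/\beta$. Define a map of $\mathcal C$ into itself by
\[
(\mathcal TC)(t)=\mu_{\xi'(C),0}[\bs(0)\cdot\bs(t)] .
\]
Under replica symmetry, Proposition~\ref{prop:cav} gives $C=\mathcal TC$ almost surely. The next lemma is modeled on the maximum principle of mode-coupling theory.\cite{GS}

\begin{lemma}\label{lem:max}
Assume \eqref{eq:A}. The map $\mathcal T$ has at most one fixed point, and a fixed point satisfies $C(t)\to q_d$ as $t\to\infty$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{eq:zeta} and $\bn\cdot\bs=0$, the rotor obeys
\[
\ddot\theta=-V'(\theta)+\bn\cdot\Big[\zeta(t)-\beta\int_0^tK(t-u)\dot\bs(u)\,du\Big],
\]
with $\zeta$ independent of $(\theta,v)\sim\lambda_0$. Let $0\le t\le T$. The first two variational derivatives of $\bs(0)\cdot\bs(t)$ with respect to $\zeta$, and the first with respect to $K$, are kernels supported in $[0,t]$ in each variable. By Gronwall's inequality they are bounded by $\exp\{L_T(1+|v|+\int_0^T|\zeta|)\}$, whose mean is bounded uniformly in $K$.

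For $C^0,C^1\in\mathcal C$, interpolate linearly between $\xi'(C^0)$ and $\xi'(C^1)$, both in the memory term and in the covariance of $\zeta$. The Gaussian interpolation formula gives
\[
|\mathcal TC^1(t)-\mathcal TC^0(t)|\le L_T\int_0^t|C^1-C^0|\,du .
\]
So any fixed point $C$ is the locally uniform limit of the iterates $\mathcal T^n1$ of the constant function $1$, and it is unique.

Suppose that $C'\in\mathcal C$ and that $C'-q_d$ is positive definite. Then the spectral measure of $\xi'(C')$ has an atom $k_0\ge\xi'(q_d)$ at zero. By Eq.~\eqref{eq:atom}, $\mathcal TC'-\psi(\beta^2k_0)$ is an average of covariance functions. Since $\psi(\beta^2k_0)\ge\Gamma(q_d)=q_d$, the function $\mathcal TC'-q_d$ is again positive definite. By induction and passage to the limit, $C-q_d$ is positive definite.

For the fixed point itself, the components in Eq.~\eqref{eq:atom} are mixing, by Lemma~\ref{lem:density} and Proposition~\ref{prop:mix}. So $C(t)\to q=\psi(\beta^2k_0)$, where $k_0$ is now the atom belonging to $\xi'(C)$. Then $k_0=\xi'(q)$, which gives $q=\Gamma(q)$ and $q\le q_d$. Positive definiteness of $C-q_d$ gives $q\ge q_d$.
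\end{proof}

\subsection{A static condition for replica symmetry}

We use the interpolation bound at fixed overlap with a reference replica, following El Alaoui and Krzakala.\cite{EK}

\begin{lemma}\label{lem:static}
Let $\mathcal F(m)=\frac{\beta^2}2\int_0^m\xi''(q)[\Gamma(q)-q]\,dq$. If $\mathcal F\le0$ on $[0,1]$, replica symmetry holds.
\end{lemma}

\begin{proof}
Let $Z=\int e^{\beta U_N-N\beta^2\xi(1)/2}\,d\lambda_0^{\otimes N}$, so that $\E Z=1$. A shift of the couplings gives
\[
\E[Z\ln Z]=\E\ln\int e^{\beta U_N(s)+N\beta^2\xi(s\cdot s^*/N)-N\beta^2\xi(1)/2}\,\lambda_0^{\otimes N}(ds),
\]
where $s^*\sim\lambda_0^{\otimes N}$ is independent of $U_N$. Split the integral into finitely many pieces on which $s\cdot s^*/N$ lies within $\varepsilon$ of a value $m$. By reflection symmetry we may take $m\ge0$. Given $s^*$, Gaussian concentration allows us to bound the pieces separately, at a cost $o(N)$.

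Put $r=\beta^2\xi'(m)$ and $\vartheta(m)=m\xi'(m)-\xi(m)$. Interpolate between $\beta U_N(s)$ and $\sqrt r\sum_i\mathbf g_i\cdot\bs_i$. Since $\xi$ is convex, $\xi(R)-\xi'(m)R\ge-\vartheta(m)$, and the replacement costs at most $\frac N2[\beta^2\xi(1)-r+\beta^2\vartheta(m)]$. Next insert the factor $e^{r(s\cdot s^*-Nm)}=e^{O(\varepsilon N)}$ and drop the constraint. The integral now factorizes. By the law of large numbers for $s^*$, the piece contributes per rotor at most
\[
\E\ln\int e^{(r\bs^*+\sqrt r\,\mathbf g)\cdot\bs-r/2}\,\lambda_0(d\bs)-\frac{\beta^2}2\vartheta(m)+O(\varepsilon)=\mathcal F(m)+O(\varepsilon).
\]
We used that the derivative of the first term with respect to $r$ is $\psi(r)/2$.\cite{GSV} Hence $\E[Z\ln Z]=o(N)$.

It follows that $\E[Z;Z>e^{\varepsilon N}]\to0$ for every $\varepsilon>0$. As $\E[Z;Z\ge1/2]\ge1/2$, the event $Z\ge1/2$ has probability $e^{-o(N)}$. Gaussian concentration then gives $\E\ln Z=o(N)$.

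The convex function $t\mapsto N^{-1}\E\ln\int e^{t\beta U_N}d\lambda_0^{\otimes N}$ lies below $t^2\beta^2\xi(1)/2$, and we have shown that the difference at $t=1$ tends to zero. Its derivative there, $\beta^2[\xi(1)-\E\langle\xi(R_{12})\rangle]$, therefore tends to $\beta^2\xi(1)$. Since $\xi$ is even, this is replica symmetry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Assume replica symmetry. By Proposition~\ref{prop:cav} and Lemma~\ref{lem:max}, all limit points coincide. They consist of independent rotors with the same deterministic $C$, and $C(t)\to q_d$. This proves (ii).

Let $q_d=0$. Since $\Gamma(1)<1$, we have $\Gamma(q)<q$ on $(0,1]$, and Lemma~\ref{lem:static} gives replica symmetry. The bath $\xi'(C)$ has no atom at zero, so all static fields vanish and the limit is mixing. Equation~\eqref{eq:sub}, with $a$ the average of $A$ over independent copies of $\lambda_0$, shows that $e_N(T)\to0$ jointly for every local $A$. As $\langle\bar A_T\rangle=\langle A\rangle$, the quantity in Eq.~\eqref{eq:erg} is at most $e_N(T)^2$.

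Conversely, assume ergodicity. For a unit vector $e\in\R^{2N}$ we have $\langle(e\cdot\dot s)^2\rangle\le1/\beta$. The matrix $\langle ss^{\mathsf T}\rangle$ has trace $N$, so
\[
\langle R_{12}^2\rangle=\frac{\operatorname{tr}\langle ss^{\mathsf T}\rangle^2}{N^2}\le\frac1N\max_{|e|=1}\langle(e\cdot s)^2\rangle\le\frac2N\Big(\langle|\bar s_T|^2\rangle+\frac{T^2}\beta\Big).
\]
Since $\langle s\rangle=0$, ergodicity gives $N^{-1}\E\langle|\bar s_T|^2\rangle\to0$ as $N\to\infty$ and then $T\to\infty$. So replica symmetry holds. By (ii) the same iterated limit equals $q_d$, and hence $q_d=0$.
\end{proof}

\section{Ergodicity breaking in particular models: Explicit thresholds}

We now prove Theorem~\ref{th:3}. For $V=0$ the function $\psi$ does not depend on $\beta$. The conditional mean of $\bs$ given $\mathbf x=r\bs+\sqrt r\,\mathbf g$ is parallel to $\mathbf x$. Its length is $m(|\mathbf x|)$, where $m=I_1/I_0$ is the ratio of Bessel functions.

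We use the known bound $m(x)\le x/\sqrt{x^2+4}$.\cite{Amos} It holds because $m'=1-m/x-m^2$ and the right side of the bound is a supersolution of this equation. With Jensen's inequality it gives
\begin{equation}\label{eq:psi}
r=\E[\mathbf x\cdot\bs]=\E[|\mathbf x|\,m]\ge\E\frac{2m^2}{\sqrt{1-m^2}}\ge\frac{2\psi(r)}{\sqrt{1-\psi(r)}} .
\end{equation}

\subsection{Pair interaction with a weak four-spin term}

Let $\xi(q)=q^2+\epsilon q^4$. By Eq.~\eqref{eq:psi}, a positive fixed point of $\Gamma$ must satisfy
\[
\beta^2(1+2\epsilon q^2)\ge(1-q)^{-1/2}>1+\tfrac12q+\tfrac38q^2\ge1+\tfrac78q^2 .
\]
This is impossible for $\beta\le1$ and $\epsilon\le2/5$. By Theorem~\ref{th:2} the model is then ergodic and replica symmetric. Since ergodicity implies replica symmetry, it remains to show that replica symmetry forces $\beta\le1$.

The pair term of $U_N$ is $s\cdot Js$, where $J$ is a Gaussian orthogonal matrix of size $2N$ with limiting spectrum $[-2,2]$. For a polynomial $u$ put $a(u)=N^{-1}\E\langle s\cdot u(J)s\rangle$. Let $\partial u(x)$ be the average of $[u(x)-u(x')]/(x-x')$ over $x'$ with the semicircle law. Gaussian integration by parts in $J$ gives
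\[
a(xu)=\beta a(u)+a(\partial u)-\beta N^{-1}\E\langle R_{12}\;s^1\cdot u(J)s^2\rangle+o(1).
\]
Under replica symmetry the two-replica term tends to zero.

The Chebyshev polynomials $u_{-1}=0$, $u_0=1$, $u_{n+1}=xu_n-u_{n-1}$ satisfy $\partial u_n=u_{n-1}$. Hence $a(u_{n+1})=\beta a(u_n)+o(1)$ and $a(u_n)\to\beta^n$. But $|u_n|\le n+1$ on $[-2,2]$, and $\|J\|\to2$ with all moments. So $\beta^n\le n+1$ for all $n$, that is, $\beta\le1$. This proves part (i).

\subsection{$p$-spin glass}

Let $\xi(q)=q^p$ with even $p\ge4$. A positive fixed point exists if and only if $\beta^2=r/\xi'(\psi(r))$ for some $r>0$. By Eq.~\eqref{eq:psi}, $\psi(r)\le\min(1,r/2)$, so this continuous function of $r$ diverges at zero and at infinity. Thus $q_d>0$ exactly for $\beta\ge\beta_d$, and Theorem~\ref{th:2} gives the threshold.

Since $\Gamma(q)\le\beta^2pq^{p-1}/2$, there is $q_0>0$ with $\Gamma(q)<q$ on $(0,q_0]$ for all $\beta\le2\beta_d$. For $\beta\le\beta_d$ we have $\Gamma(q)\le q$ on all of $[0,1]$, by continuity at $\beta=\beta_d$. So at $\beta_d$ the function $\mathcal F$ is strictly negative on $[q_0,1]$. By continuity, $\mathcal F\le0$ on $[0,1]$ for all $\beta$ below some $\beta'>\beta_d$. Lemma~\ref{lem:static} gives replica symmetry there, which proves part (ii).

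\section{Conclusions}

We determined the ergodic components, in the thermodynamic limit, of isolated rotor glasses satisfying Assumption~\eqref{eq:A}. The system acts as its own bath. A multi-spin interaction convolves the spectrum of this bath with itself, and the linear response of each rotor returns the result to the bath. The spectrum thereby spreads over all frequencies. The bath can then imitate a dense set of external pulses, and a rotor keeps no memory other than a static local field.

For reflection-symmetric models a static test does decide ergodicity, as Jani\v s, Kauch and Kl\'\i\v c expected.\cite{JKK} The test is the equation $\Gamma(q)=q$. Replica-symmetry breaking always implies ergodicity breaking in these models. The converse holds for the weakly perturbed pair interaction of Theorem~\ref{th:3} and fails for the pure $p$-spin glass. There, for $\beta_d\le\beta<\beta'$, two equilibrium replicas are orthogonal, while each trajectory keeps a positive overlap with its initial state.

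Several questions remain open. For a purely pairwise interaction Eq.~\eqref{eq:self} contains no convolution, and we have no lower bound on the spectral density. For purely odd mixtures we cannot exclude a singular spectrum. We obtain no rate of mixing, and we have not identified the law of the static fields when replica symmetry is broken. Finally, our proofs of broken ergodicity take $N\to\infty$ first. They do not determine how long a finite system stays in one component.

\end{document}
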